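# A Complexity Dichotomy for Minesweeper Consistency, Inference, and Solvability with Any Fixed Clue Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Minesweeper clue counts the mines among eight neighboring cells, and several variants count some other pattern of cells instead. We determine the complexity of the game for every fixed finite pattern $N\subseteq\mathbb Z^d\setminus\{0\}$, on boards that may start with any set of cells uncovered. If $N$ lies on a line, or consists of three points of which the origin is an integer affine combination, then consistency, inference, and solvability are all in P. For every other $N$, consistency is NP-complete, and inference and solvability are coNP-complete. The exceptional triangles are easy for a topological reason. Our hardness proof needs no silent gadgets: it produces games in which either every safe cell can be clicked immediately or none can.

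## 1 Introduction

One of the simplest ways to make a new Minesweeper game is to change which cells a clue can see. The video game *14 Minesweeper Variants* has clues that see a cross, a smaller cross, or the cells a knight's move away. Hexagonal and three-dimensional Minesweeper fit the same description. In each game, the clue at $c$ counts the mines in $c+N$ for a fixed finite set $N$, which we call the *stencil*.

The MIT Hardness Group [MHT24] studied three decision problems for such games. *Consistency* asks whether the clues can be satisfied, *inference* asks whether some cell is provably safe, and *solvability* asks whether a game can be won without guessing. They proved all three hard for the standard stencil and both crosses, by drawing gadgets for each. Which stencils make the game hard?

A stencil contained in a line gives an essentially one-dimensional game, and one might expect every other stencil to be hard. This is false unless P = NP. If a clue sees the cells to its north, northeast, and east, all three problems are in P. If it sees the cells to its west, north, and east, all three are hard. The two stencils impose the same equations up to an affine change of coordinates. The difference is that a clue must occupy a cell of its own, and in the first game the clues get in the way of any large circuit.

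We show that, apart from collinear stencils, triangles like the first one are the only exceptions, in any dimension. In particular, every noncollinear stencil with at least four cells is hard. This includes the knight variant, which [MHT24] lists but does not analyze.

The gadgets of [MHT24] have to be *silent*, meaning that clicking a safe cell inside one reveals nothing new. That is difficult to arrange for an arbitrary stencil. We instead build networks in which a satisfiable formula leaves the player with no safe click at all, so it does not matter what a click would reveal.

Section 2 defines the problems, reviews earlier work, and states the dichotomy. Section 3 gives the algorithms. Section 4 develops the gadget framework, and Section 5 applies it to all remaining stencils.

## 2 Prior work and definitions

### 2.1 Decision problems

**Definition 2.1.** A ***stencil*** is a nonempty finite set $N\subseteq\mathbb Z^d\setminus\{0\}$. The ***window*** of a cell $c$ is $c+N$. A ***partial board*** is a box of cells, listed explicitly, each of which is either covered or uncovered with an integer clue. A set $M$ of covered cells is a ***consistent arrangement*** of mines if the clue in each uncovered cell $c$ equals $|M\cap(c+N)|$. An ***inference*** is a covered cell that belongs to no consistent arrangement.

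**Definition 2.2** (following [MHT24]). The ***consistency*** problem asks whether a partial board has a consistent arrangement. The ***inference*** problem asks whether it has an inference. The ***solvability*** problem is given a partial board and a secret consistent arrangement $M$. It asks whether all cells outside $M$ can be uncovered by repeatedly clicking an inference, where each click reveals the clue determined by $M$.

No mines are given to the player, and every uncovered cell shows its clue. Each problem also has a version with a ***mine counter***, in which only arrangements of a given size are considered consistent.

**Proposition 2.3.** *For every stencil, consistency is in NP, and inference and solvability are in coNP.*

*Proof.* The certificates of [MHT24] apply unchanged. An arrangement certifies consistency. One arrangement containing each covered cell certifies that there is no inference. Unsolvability is certified by a superset of the uncovered cells that avoids $M$, leaves some cell outside $M$ covered, and is certified to have no inference. ∎

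### 2.2 Known results

For the standard stencil, Kaye [Kay00] proved consistency NP-complete. Scott, Stege, and van Rooij [SSvR11] introduced inference. The MIT Hardness Group [MHT24] repaired the proof of its coNP-hardness and introduced solvability. De Bondt [dB12] proved consistency NP-complete on hexagonal and triangular grids. In the other direction, Kopczyński [Kop20] used treewidth to show that Minesweeper on hyperbolic tessellations is in P. We know of no earlier classification of stencils.

Our framework is a form of the planar graph orientation used in [MHT24], whose consistency problem is classified for many gadget sets in [MAD+26]. Reductions that produce either no solution or very flexible solutions were developed for general constraint problems by Gottlob [Got12] and by Ham and Jackson [HJ16]. Theorem 4.2 is in the same spirit, but it needs planarity and a known solution.

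### 2.3 The dichotomy

**Definition 2.4.** Let $L$ be the group generated by the differences of points of $N$. The stencil is a ***unimodular triangle*** if it consists of three noncollinear points and $N\subseteq L$. The last condition says that the origin is an integer affine combination of the three points.

**Theorem 2.5.** *Fix a dimension $d$ and a stencil $N$. The following hold with or without a mine counter.*

1. *If $N$ is collinear or is a unimodular triangle, then consistency, inference, and solvability are in P.*
2. *Otherwise, consistency is NP-complete, and inference and solvability are coNP-complete.*

The line containing a collinear stencil need not pass through the origin. Among triangles, $\{(0,1),(1,1),(1,0)\}$ is unimodular and $\{(-1,0),(0,1),(1,0)\}$ is not.

Our hard instances start with many cells uncovered. For the standard stencil, [MHT24] also proves solvability hard after a single click. We do not classify that restricted problem.

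## 3 Easy stencils

The ***clue graph*** of a partial board joins each uncovered cell to the covered cells in its window. We show that for a unimodular triangle, each component of this graph fits on a cylinder of constant circumference. The tool is Hopf's theorem on chords of plane continua [Hop37]. We include the standard proof of the case we need.

**Lemma 3.1** (Hopf). *Let $X$ be a connected union of finitely many segments in the plane, and let $t\ne0$. If $X$ is disjoint from $X+t$, then it is disjoint from $X+kt$ for every integer $k\ge1$.*

*Proof.* Let $t$ point right, and assume the claim for $k$. Then $Y=X+t$ misses both $X$ and $X+(k+1)t$. Take a simple path in $Y$ from a lowest point to a highest point, and extend it by vertical rays downward and upward. All three sets span the same horizontal strip, so this curve also misses $X$ and $X+(k+1)t$.

A leftmost point of $X$ is to the left of the whole curve, and a rightmost point of $X+(k+1)t$ is to its right. Both sets are connected, so the curve separates them. ∎

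**Lemma 3.2.** *Let $N$ be a unimodular triangle with centroid $t$. No two distinct covered cells in one component of the clue graph differ by an integer multiple of $t$.*

*Proof.* Since $N\subseteq L$, the component lies in one coset of $L$, which we may take to be $L$. Draw $L$ as the equilateral triangular lattice. The sets $c+N$ are the corners of its upward faces, and the sets $v-N$ are the corners of its downward faces. The point $t$ is the center of a face, so $t\neq0$.

For each edge between an uncovered cell $c$ and a covered cell $v$, draw the segment from $c+t$ to $v$. Let $X$ be the union of these segments, which is connected. Each segment joins the center of the face $c+N$ to its corner $v$. Thus $X$ consists of covered cells and interior points of upward faces.

The corresponding segment of $X-t$ joins the center of the face $v-N$ to its corner $c$. Thus $X-t$ consists of uncovered cells and interior points of downward faces. So $X$ and $X-t$ are disjoint, and Lemma 3.1 applies. ∎

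*Proof of Theorem 2.5(1).* Consider a component of the clue graph. We first find an integer function $h$ on its covered cells that takes each value $O(1)$ times and varies by $O(1)$ within a window.

If $N$ is collinear, these cells lie on a line, and $h$ can be any coordinate that varies along that line. If $N$ is a unimodular triangle, translate the component into $L$. Since $3t\in L$, there is a nonzero homomorphism $h\colon L\to\mathbb Z$ with $h(3t)=0$. Each level set consists of $O(1)$ cosets of $3t\mathbb Z$. By Lemma 3.2, each such coset contains at most one covered cell of the component.

Sort the covered cells by $h$. Every clue now involves cells within $O(1)$ consecutive positions. A dynamic program that remembers the last $O(1)$ cells and the number of mines so far finds all possible mine totals for the component. It can also require a chosen cell to be a mine.

Combining the totals of the components decides consistency, and doing this once for each covered cell finds all inferences. Additional clues never invalidate an inference, so clicking inferences until none remain decides solvability. ∎

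## 4 A gadget framework without silence

### 4.1 Gates

We use four kinds of ***gate***. A gate is either ***idle***, in which case it neither sends nor receives, or it ***fires*** as follows.

| Gate | Inputs | Outputs | Receives on | Sends on |
|---|---|---|---|---|
| split | 1 | 2 | its input | both outputs |
| choice | 1 | 2 | its input | exactly one output |
| merge | 2 | 1 | both inputs | its output |
| mutex | 2 | 1 | exactly one input | its output |

**Definition 4.1.** A ***network*** is a finite directed graph whose vertices are gates. A ***state*** specifies the behavior of every gate, subject to one rule: each edge sent by its tail is received by its head. An edge that is received but not sent is ***slack***.

Every network has the *idle state*, in which no gate fires. We call splits and merges ***fanouts***. The two edges on the same side of a fanout are its ***branches***, and the third is its ***trunk***.

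To compare with [MHT24], orient sent edges forward and other edges backward. States with no slack edge are then the satisfying orientations of a network of fanout, 2-in-3, and 1-in-3 gadgets. Slack edges model wires that enforce only an inequality.

### 4.2 Hardness

We reduce from *planar monotone rectilinear 3SAT*, which is NP-complete [dBK12]. Here the formula comes with a crossing-free drawing in which the variables are segments of the horizontal axis. Each clause is a horizontal segment joined to its at most three variables by vertical *legs*. Clauses above the axis have only positive literals, and clauses below have only negative literals. We may assume that clauses have distinct heights and that every variable occurs with both signs.

**Theorem 4.2.** *From such a formula $\varphi$, one can construct in polynomial time a planar network with the following properties.*

1. *If $\varphi$ is unsatisfiable, the idle state is the only state.*
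2. *If $\varphi$ is satisfiable, every edge is slack in some state.*

*Proof.* We first build a *checker*, which has one entrance edge and one exit edge. Draw a long horizontal *line* through each clause and another along the axis, all directed to the right. (Pilz [Pil19] similarly threads parallel paths through a planar formula.) A chain of splits connects the entrance to the left ends of the lines. A chain of merges connects their right ends to the exit. Direct all legs toward the axis.

At each clause, put a split on its line. The other output of this split leads through at most two choices to the legs of the clause. At each variable $x$, use merges to combine the legs from above into one edge $p_x$, and those from below into one edge $q_x$.

Finally, replace each crossing of a leg with a line by the diamond on the left, and each variable by the diamond on the right. Diagonal edges point right. Crossings below the axis are reflected, so a leg always enters at the mutex.

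```
         leg in                        p_x
           |                            |
         mutex                        merge
        /     \                      /     \
 -> choice     merge ->       -> choice     mutex ->
        \     /                      \     /
         split                        merge
           |                            |
        leg out                        q_x
```

The checker is planar and acyclic, with its entrance and exit on the outer face.

The full network has two checkers $C_0,C_1$, two merges $g_0,g_1$, and two choices $h_0,h_1$. The checker $C_i$ runs from $g_i$ to $h_i$, and each $h_i$ has outputs to both $g_0$ and $g_1$. This is planar, since replacing the checkers by edges leaves a 4-cycle with two edges doubled.

*Part 1.* Suppose some gate fires. Following sent edges leads to a directed cycle, which must contain the entrance of a checker. In that checker the signal travels the whole length of every line, so every clause sends on a leg.

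When a sent leg enters a crossing, the choice there cannot send to the mutex. It therefore sends to the split, and the signal continues along the leg. At a variable, the mutex prevents $p_x$ and $q_x$ from both being received. Setting $x$ true exactly when $p_x$ is received therefore satisfies $\varphi$.

*Part 2.* A *plan* selects one output of each choice. Given a plan, let $R(e)$ consist of $e$ and the edges reachable from it along paths that obey the plan. Suppose that no such path returns to $e$, and that $R(e)$ does not contain both inputs of any mutex. Firing exactly the gates with an input in $R(e)$ then gives a state in which $e$ is slack.

We first find, for each edge $e$ of an isolated checker, a plan that meets the mutex condition.

- Suppose $e$ is the entrance or joins two splits of the left chain. Take a satisfying assignment, and let each clause select a leg whose literal is true. At crossings on selected legs choose the split, and at other crossings choose the mutex. At a variable, choose the upper side if it is true and the lower side otherwise. Only selected legs are reached, so no mutex is reached on both inputs. Call this the *satisfying plan*.
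- Otherwise, by symmetry, assume that $e$ is above the axis, on the axis line or one of its diamonds, or in the right chain. Choose the split at every crossing and the upper side at every variable. In a crossing, the edge from the choice to the mutex is in $R(e)$ only if it equals $e$. In a variable diamond, the lower input of the mutex is in $R(e)$ only if $e$ is on the lower side of that diamond. In either event, acyclicity keeps the other input of that mutex out of $R(e)$.

In the full network, we may assume by symmetry that $e$ belongs to $C_0$ or leaves $h_0$. Let both $h_0$ and $h_1$ choose $g_1$, and use the satisfying plan in $C_1$. In $C_0$ use the plan for $e$, or the satisfying plan if $e$ leaves $h_0$. Paths from $e$ end up circling through $C_1$ and never return to $e$. ∎

**Lemma 4.3.** *Suppose every edge is slack in some state. Then every edge is sent in some state, and every gate fires in some state in which none of its inputs is sent.*

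*Proof.* If the tail of $e$ is a choice, take a state in which $e$ is slack and make the tail fire toward $e$. Otherwise, $e$ is sent whenever an input of its tail is slack.

For the second claim, if the gate is not a merge, take a state in which one of its inputs is slack. If it is a merge, take a state in which its output is slack. The merge is idle there, so neither input is sent, and we may fire it. ∎

### 4.3 Applying the framework

Subdivide the edges of a network by vertices called ***relays***. Gates and relays are ***nodes***, and the edges between them are ***links***. We use one clue for each node and each link, and leave everything else covered.

**Definition 4.4.** A ***placement*** assigns distinct cells to the nodes and links of such a subdivision. Let $U$ be the set of these cells, and write $W(c)=(c+N)\setminus U$ for $c\in U$. We require the following.

- **(P1)** The sets $W(v)$ of the nodes are pairwise disjoint.
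- **(P2)** For a link $\ell$ and a node $v$, the set $W(\ell)\cap W(v)$ is nonempty exactly when $v$ is an end of $\ell$. It is then called a ***port*** of $v$.
- **(P3)** The ports of a node are pairwise disjoint, except that the two branch ports of a fanout share exactly one cell.
- **(P4)** On each edge of the network, some relay $v$ has two one-cell ports and a ***spare*** cell, meaning a cell of $W(v)$ in neither port.

A placement determines a game. The board is the smallest box containing $U$ and its windows, and $U$ is uncovered. The secret arrangement $M_0$ contains every covered cell that no node sees. It also contains all cells of all output ports, except that at a split it contains only the cell common to the two output ports. There are no other mines. The clues are computed from $M_0$.

**Lemma 4.5.**

1. *If the idle state is the only state, then every consistent arrangement agrees with $M_0$ on $W(v)$ for every node $v$.*
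2. *If every edge is slack in some state, then every covered cell belongs to a consistent arrangement of size $|M_0|$.*

*Proof.* For an arrangement $M$ and a port $P$, let $\delta(P)=|M\cap P|-|M_0\cap P|$. List the ports along an edge of the network as $O_0,I_0,\dots,O_k,I_k$, where link $i$ runs from the output port $O_i$ to the input port $I_i$. Say that the edge *starts* if $\delta(O_0)<0$, and *arrives* if $\delta(I_k)>0$.

*Part 1.* Let $M$ be consistent. Every output port has $\delta\le0$, because it is either full in $M_0$ or belongs to a split, whose clue is 1. A link gives $\delta(O_i)+\delta(I_i)\ge0$, because all other covered cells it sees are in $M_0$. A relay gives $\delta(I_i)+\delta(O_{i+1})\le0$, because its spare cells are not in $M_0$. Hence
$$0\le-\delta(O_0)\le\delta(I_0)\le-\delta(O_1)\le\dots\le\delta(I_k).\tag{1}$$
So every edge that starts also arrives. The one-cell ports in (P4) give $-\delta(O_0)\le1$.

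Suppose an edge arrives at a gate. The number of mines the gate sees is fixed, so some output starts. At a split both outputs start, since its only mine is now in the input port. At a mutex only one input can arrive, since its output port loses at most one mine. We therefore obtain a state by firing every gate at which an edge arrives.

This state is idle, so no edge arrives. By (1), $\delta$ vanishes on all ports. Each node then has all its mines from $M_0$, and its clue allows no others.

*Part 2.* Choose a *key* cell in each port, using the common cell for the two branch ports of a fanout. Beginning with $M_0$, let some gates $v$ each move one mine from an output key to a cell of $W(v)\setminus M_0$. If every edge that starts also arrives, we can restore consistency as follows.

- On an edge that starts, every relay moves a mine from its output key to its input key.
- On an edge that arrives without starting, one relay moves a mine from its output key to a spare cell. All later relays move a mine from their output key to their input key.

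Now $\delta(O_i)+\delta(I_i)=0$ at every link, so all clues hold. The number of mines is unchanged. Every state gives a suitable set of moves: a firing gate moves a mine from the key where it sends to the key where it receives.

Let $z\notin M_0$ be covered, so $z\in W(v)$ for some node $v$. If $z$ is a spare cell of a relay, take a state in which its edge is slack, and use $z$ as the spare cell. If $z$ is in the input port of a relay, make it the key and take a state in which its edge is sent, using Lemma 4.3.

If $v$ is a gate, Lemma 4.3 gives a state in which $v$ fires and none of its inputs is sent. Redirect the mine moved by $v$ to $z$. No additional edge starts. Only inputs of $v$ can cease to arrive, and these do not start. So consistency can be restored as above. ∎

**Corollary 4.6.** *Suppose that, for the stencil $N$, placements of planar networks with polynomially bounded coordinates can be found in polynomial time. Then consistency is NP-hard, and inference and solvability are coNP-hard, with or without a mine counter.*

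*Proof.* Place the network of Theorem 4.2. By (P4), some covered cell is outside $M_0$. If $\varphi$ is unsatisfiable, every such cell is an inference, so the game is solvable. If $\varphi$ is satisfiable, there is no inference, so the game is unsolvable. Both statements also hold with the counter $|M_0|$.

For consistency, take a relay $v$ as in (P4) with spare cell $z$, and change its clue from 1 to 0. Only $v$ sees $z$. Thus arrangements for the new board correspond, by adding $z$, to arrangements for the old board that contain $z$. By Lemma 4.5, one exists exactly when $\varphi$ is satisfiable. This remains true with the counter $|M_0|-1$. ∎

## 5 Hardness proofs

Fix a stencil $N$ that is neither collinear nor a unimodular triangle. It remains to construct placements. The main difficulty is that the cells shared by two windows must not all be occupied by other clues.

### 5.1 Coordinates and wires

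A generic linear map $\mathbb R^d\to\mathbb R^2$ is injective on $\mathbb Z^d$ and keeps $N$ noncollinear. We use one to regard cells as points in the plane. They may form a dense subgroup, which causes no difficulty. Every clue we place will be at an integer combination of differences of points of $N$, and hence at a cell.

Let $D$ be the convex hull of $N-N$. A vertex $u$ of $D$ is the unique maximizer on $D$ of some linear function $\lambda$. Thus $u=a-b$, where $a$ and $b$ are the unique maximizer and minimizer of $\lambda$ on $N$. It follows that
$$N\cap(N+u)=\{a\},\qquad N\cap(N+ku)=\emptyset\quad(|k|\ge2).$$
In a ***row*** $c+\mathbb Zu$, only consecutive windows meet. They meet in a single cell, called a ***joint***. The joints form $c+b+\mathbb Zu$, so a row can serve as a wire unless $b\in\mathbb Zu$. In that case we call $u$ ***blocked***.

**Lemma 5.1.** *There are independent vertices $u=a-b$ and $u'=a'-b'$ of $D$ such that, in coordinates with $u=(1,0)$ and $u'=(0,1)$:*

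1. *$D\subseteq[-1,1]^2$;*
2. *$u$ is not blocked;*
3. *if $u'$ is blocked, then $D$ contains no corner of this square.*

*Proof.* Choose vertices maximizing $|\det(u,u')|$, which gives the first property. Then $N$ lies in a unit square $Q$, with $b,a$ on its left and right sides and $b',a'$ on its bottom and top.

If both vertices were blocked, we would have $b=(i,0)$ and $b'=(0,j)$ for integers $i,j$. Since $b'\in Q$, we would have $i\le0\le i+1$, making $a$ or $b$ the origin. So a maximizing pair has at most one blocked member, which we take to be $u'$.

If $D$ contains a corner of $[-1,1]^2$, that corner is a vertex of $D$. It forms a maximizing pair with each of $u$ and $u'$. At least two of these three vertices are unblocked, and we use those. ∎

We keep these coordinates $(x,y)$ and the square $Q$, call $y$ the *height*, and put $\Lambda=\mathbb Zu+\mathbb Zu'$. To ***flip*** is to replace $u'$ by $-u'$, which exchanges $a'$ with $b'$ and negates heights.

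### 5.2 Routing

Our layout consists of pieces of widely separated rows, joined by the following constructions.

**Definition 5.2.** A ***rung*** with offset $\sigma$ is a placement of an infinite tree satisfying (P1)–(P3), with all cells at heights in $[-1,y(\sigma)]$. The tree has a *bottom* node and a *top* node joined by a path. Its remaining parts are as follows.

- One or two infinite paths leave the bottom. They eventually follow the left end, the right end, or both ends of the row $\mathbb Zu$.
- One or two infinite paths leave the top, and likewise follow ends of the row $\sigma+\mathbb Zu$.

A bottom node of degree three is a fanout, and a top node has disjoint ports. Far along the lower row, the nodes are the cells $iu$ with $i$ even on the left and $i$ odd on the right. Far along the upper row, they are the cells $\sigma+iu$ with $i$ even.

There are nine shapes of rung, according to which ends are present. Edge directions play no role in this definition.

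**Lemma 5.3.** *There are offsets of arbitrarily large height for which rungs of all nine shapes exist. Whenever the bottom is a fanout, its trunk leads in a direction that depends only on $N$.*

We prove this in Sections 5.3–5.5, after showing that it suffices.

**Lemma 5.4.** *Placements of planar networks with polynomially bounded coordinates can be found in polynomial time.*

*Proof.* Planar graphs of maximum degree three have orthogonal grid drawings of polynomial size, computable in polynomial time [Val81]. Scale such a drawing by a constant and reroute the edges near each gate, winding them around it if necessary. This gives every fanout the shape $\bot$, with its trunk in the required direction, and every other gate the shape $\top$.

After scaling again, replace long vertical segments by zigzags, so that every maximal vertical segment has length one. Call a horizontal segment between consecutive gates or bends a *piece*. We may ensure that every edge has a long piece with empty space above it.

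Call a piece *odd* if its left endpoint is the bottom of a vertical segment. A detour that goes up, right, and down adds exactly one odd piece. Adding detours where needed, we arrange that each edge has an even number of odd pieces.

Let $\rho$ bound the absolute coordinates of $N\cup(N-N)$. Fix rungs with $y(\sigma)>2\rho+2$, and then fix a sufficiently large even constant $S$. For the vertical segment from $(i,j)$ to $(i,j+1)$, use the rung of matching shape, translated by
$$(Si+\varepsilon)u+j\sigma,\qquad \varepsilon\in\{0,1\}.$$
Truncate the infinite paths and join them along the pieces.

Nodes and links alternate correctly along a piece precisely when its two rungs have different values of $\varepsilon$ if the piece is odd, and equal values otherwise. Set $\varepsilon=0$ at every rung containing a gate. The other values can be chosen successively along each edge, because its number of odd pieces is even.

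Conditions (P1)–(P3) at a node involve only cells within distance $\rho$ of it in each coordinate. By the choice of $\sigma$ and $S$, that neighborhood coincides with a neighborhood in a single rung. So these conditions hold.

For (P4), take a relay on a piece, far from both ends of the piece. Its ports are two joints, and any uncovered cell it sees is in its own row. Two points of $N\cap\mathbb Zu$ would have to be $a$ and $b$, but $u$ is not blocked. The relay therefore sees at most one uncovered cell, and it has a spare cell if $|N|\ge4$. If $|N|=3$, then $N\cap L=\emptyset$ because $N$ is not unimodular. The relay then sees no uncovered cell, and again has a spare one.

Each cell used is one of constantly many cells plus a combination of $u$ and $\sigma$ with polynomially bounded coefficients. Its coordinates in $\mathbb Z^d$ are therefore polynomially bounded. ∎

In all but one case, we obtain the rungs from a ***connector***. This is a sequence of distinct cells $c_0,\dots,c_k=\sigma$, with $k$ even and $0<y(c_i)<y(\sigma)$ for $i<k$, that has three properties. Let $U$ consist of the connector and the rows $\mathbb Zu$ and $\sigma+\mathbb Zu$.

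- **(C1)** Consecutive windows along the connector or a row share a cell outside $U$.
- **(C2)** The only other pairs in $U$ whose windows may share a cell outside the connector are $c_0$ with $-u$ or $0$, and $c_{k-1}$ with $\sigma\pm u$.
- **(C3)** The window of $c_0$ contains the joint $b$. The window of $c_{k-1}$ contains no joint of the upper row.

Make $c_i$ a node for even $i$ and a link for odd $i$. Make $-u$ and $0$ the branch links of a fanout at $c_0$, and alternate outward along both rows. Properties (C1) and (C2), together with the joint $b$, give (P1) and (P2). The two branch ports share exactly $b$, and (C3) makes the ports of $\sigma$ disjoint. All other cases of (P3) follow from (C2).

This is the rung with all four ends. Deleting half-rows gives the other shapes, because (C2) does not rely on the deleted cells being uncovered.

### 5.3 Two unblocked directions

Suppose $u'$ is not blocked, so we may also exchange $u$ and $u'$. The next lemma is the step that fails for unimodular triangles.

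**Lemma 5.5.** *After exchanging and flipping if necessary, there is a point $m\in N\setminus\Lambda$ such that $y(m)<y(b)$ and the vector $w=m-a'-b$ is either outside $\Lambda$ or of negative height.*

*Proof.* First suppose one of $b,b'$ is outside $\Lambda$. After exchanging, $b'\notin\Lambda$. We take $m=b'$, which gives $w=-u'-b$.

- If $b\notin\Lambda$, then $w\notin\Lambda$, and flipping if necessary gives $y(b')<y(b)$.
- If $b\in\Lambda$, flip so that $y(b)\ge0$, which gives $y(w)<0$. If we had $y(b')=y(b)$, then $b'$ would lie on the side $ab$ of $Q$. As a vertex of the convex hull of $N$, it would equal $a$ or $b$, contradicting $b'\notin\Lambda$.

Now suppose $b,b'\in\Lambda$, so the points of $\Lambda$ in $Q$ are its corners. The stencil cannot contain all four, because $u$ is a difference in only one way. It cannot consist of three of them, because it is not a unimodular triangle. So it contains some $m\notin\Lambda$. Exchange so that $y(m)$ is not an integer, and flip so that $y(m)<y(b)$. Then $w\notin\Lambda$. ∎

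For large even $k$, set
$$c_i=b-m+iu'\quad(0\le i<k),\qquad \sigma=c_k=c_{k-1}+a'-m.$$
We have $y(c_0)>0$ and $y(\sigma)>y(c_{k-1})$.

*Verification of (C3).* The window of $c_0$ contains $c_0+m=b$. The window of $c_{k-1}$ reaches only height $y(\sigma)+y(m)$, while the upper joints have height $y(\sigma)+y(b)$.

*Verification of (C2).* Nonconsecutive windows among $c_0,\dots,c_{k-1}$ are disjoint, because $u'$ is a vertex of $D$. Cells whose heights differ by more than one also have disjoint windows. So among these cells, only $c_0$ interacts with the lower row and only $c_{k-1}$ with the upper row.

Normalize the function $\lambda$ associated with $u$ by $\lambda(u)=1$. Then $|\lambda|<1$ on $D\setminus\{\pm u\}$. Since $-1<\lambda(c_0)<0$, the window of $c_0$ meets that of $iu$ only for $i\in\{-1,0\}$. Since $|\lambda(a'-m)|<1$, the window of $c_{k-1}$ meets that of $\sigma+iu$ only for $|i|\le1$.

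*Verification of (C1).* For $i<k$, the windows of $c_i$ and $c_{i+1}$ share $z_i=c_i+a'$. This is none of $c_0,\dots,c_{k-1}$, because $u'$ is not blocked. With $j=k-1-i\ge0$, we have
$$z_i=iu'-w,\qquad z_i-\sigma=m-ju',\qquad c_i-b=iu'-m,\qquad c_i-\sigma-b=w-ju'.$$
By Lemma 5.5, none of these four vectors is in $\mathbb Zu$. So $z_i$ lies in neither row, and $c_i$ is a joint of neither row. Finally, joints avoid their own row because $u$ is not blocked, and they avoid the other row when $k$ is large.

### 5.4 One blocked direction

If $u'$ is blocked, a long vertical wire runs into its own clues, so we use a staircase. Neither $a'$ nor $b'$ is the origin. After flipping, we can therefore write
$$a'=(0,-r),\qquad b'=(0,-r-1),\qquad b=(-\xi,\ \eta-r-1),$$
where $r\ge1$ is an integer and $\xi,\eta\in[0,1]$.

In fact $0<\xi,\eta<1$. Otherwise, one of the segments $ab$ and $a'b'$ is a side of $Q$. The other has an endpoint on that side, which must be a corner because it is a vertex of the convex hull of $N$. Then $N$ contains opposite corners of $Q$, contrary to Lemma 5.1.

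By the same lemma, two cells in one coset of $\Lambda$ have intersecting windows only when they differ by $\pm u$ or $\pm u'$. The windows of $c$ and $c+u$ share only $c+a$. Those of $c$ and $c+u'$ share only $c-ru'$.

Assume for now that $(r,\xi,\eta)\ne(1,\frac12,\frac12)$. Start at $c_0=b-b'=(-\xi,\eta)$ and take one step $u'$ and one step $u$. Then repeat the following $n\ge2$ times: take $r$ steps $u$, and then $r$ steps $u'$. The number of steps is even. The connector and the upper row lie in $c_0+\Lambda$, while the lower row lies in the different coset $\Lambda$.

*Verification of (C3).* The window of $c_0$ contains $c_0+b'=b$. The window of $c_{k-1}$ misses every upper window except that of $\sigma$, so it contains no upper joint.

*Verification of (C2).* The connector is a monotone lattice path, so only its consecutive windows meet. Every cell after $c_0$ has height greater than one. The only lower cells within horizontal distance one of $c_0$ are $-u$ and $0$.

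If $r\ge2$, the only connector cell one unit below the upper row is $c_{k-1}$. If $r=1$, there is also $c_{k-2}$, directly below $\sigma-u$. Their windows share only $c_{k-2}-u'=c_{k-3}$, which belongs to the connector.

*Verification of (C1).* A column of the connector contains at most $r$ vertical steps. The shared cell of such a step is therefore in that column, strictly below all its connector cells. It lies in $c_0+\Lambda$, so it also avoids the lower row. The lower joints have negative height, so they are outside $U$ as well.

Now consider a horizontal step from $c$, in the connector or the upper row. Its shared cell $c+a$ lies in $2c_0+\Lambda$, which differs from $c_0+\Lambda$. It can lie in the lower row only if $\xi=\eta=\frac12$ and $y(c)=\eta+r$. Horizontal steps occur at heights $\eta+1+jr$ with $j\ge0$, so this also requires $r=1$. That is the case we excluded.

### 5.5 The last case

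Suppose $(r,\xi,\eta)=(1,\frac12,\frac12)$, as happens for the stencil $\{1,2\}^2$. We build the rungs directly. Double the coordinates, so that $u=(2,0)$, $u'=(0,2)$, and
$$\{(0,-2),\ (0,-4),\ (1,-3),\ (-1,-3)\}\subseteq N.$$
We use only integer points with even coordinate sum, all of which lie in $L$. Two of their windows meet exactly when the cells differ by $(\pm2,0)$, $(0,\pm2)$, or $(\pm1,\pm1)$.

Every rung has the same upper part. From a node at $(2,4)$, repeat the steps $u,u'$ at least twice to reach the top node $\sigma$, and attach the required halves of the upper row. The checks at the top are those of Section 5.4 with $r=1$. The shared cells along the staircase are $(3,1),(4,2),(5,3),\dots$, and all of them will remain covered.

*One lower end.* Take the required half of the lower row, including $(0,0)$, and continue through
$$(0,2),\ (1,3),\ (2,4).$$
These three steps have the covered shared cells $(0,-2)$, $(1,-1)$, and $(1,1)$. They create no intersections between nonconsecutive windows.

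*Two lower ends.* Take the lower row without $(0,0)$. Put the fanout at $(-2,0)$, with its trunk running left. Its branches are
$$(-1,-1),\ (1,-1),\ (2,0),\ (4,0),\ \dots\qquad\text{and}\qquad(-1,1),\ (0,2),\ (0,4),\ (2,4).$$
The only new intersection between nonconsecutive windows is between the branch links $(-1,-1)$ and $(-1,1)$. It is the single covered cell $(-1,-3)$, which the fanout sees, as (P3) requires. The first branch continues through the covered shared cells $(0,-4)$ and $(1,-3)$. The second continues through $(0,-2)$, $(0,0)$, and $(1,1)$.

In both constructions, nodes and links alternate starting from $(2,4)$. If a lower end has the wrong parity, replace a distant cell $(p,0)$ on it by the two cells $(p-1,-1)$ and $(p+1,-1)$. This exchanges nodes and links beyond that point and creates no unwanted intersection. Consecutive windows on the resulting path share cells of height at most $-3$, which are covered.

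### 5.6 Completing the dichotomy

*Proof of Theorem 2.5(2).* Sections 5.3–5.5 cover all cases of Lemma 5.3. Lemma 5.4 and Corollary 4.6 then give hardness, and Proposition 2.3 gives membership. ∎

The construction also shows that the algorithm for triangles needs the stencil to be fixed.

**Corollary 5.6.** *If a unimodular triangle in $\mathbb Z^2$ is supplied as part of the input, then consistency is NP-hard, and inference and solvability are coNP-hard.*

*Proof.* Take our placement for $N_0=\{(-1,0),(0,1),(1,0)\}$. Its cells lie in the difference lattice $L$ of $N_0$, and $N_0\cap L=\emptyset$, so no window contains an uncovered cell.

Choose a vector $t$ of polynomial length with $N_0+t\subseteq L$, long enough that the translated windows miss all uncovered cells. Then $N_0+t$ is a unimodular triangle. Changing to this stencil translates every set $W(c)$ by $t$, so the same cells still form a placement. The proof of Corollary 4.6 applies. ∎
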